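\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Exact Perron--Frobenius Operator Matching\\ by Regression Takes $d$ Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
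We determine how many regression-trained steps are needed to transport noise exactly onto an arbitrary smooth density in dimension $d$. With Bregman losses no finite number suffices, for any bridge and any momentum rule. With general losses the answer is $d$. Autoregressive quantile regression attains this number, and we prove that every scheme with fewer steps has worst-case total variation error equal to one. The lower bound assumes only local regularity, and allows perfect training, nonsmooth and nonconvex losses, randomization, and any finite number of parallel regressions per step. Moreover, every exact scheme contains an autoregressive pattern: it must condition on sets of codimension $0,1,\dots,d-1$, in this order. If the final decoder is only $\alpha$-H\"older, the optimal number of steps is $\max\{1,d+1-\lfloor1/\alpha\rfloor\}$.
\end{abstract}

\section{Introduction}

Diffusion models \citep{ho}, flow matching \citep{lipman} and generator matching \citep{holderrieth} are trained by regression. A data point is corrupted, a network is evaluated once on the result, and its output is scored against the data point. The object learned is an infinitesimal generator, so the sampler is exact only in the limit of infinitely many steps. \citet{zhang} propose to match finite-time Perron--Frobenius (PF) operators instead. They identify the Bregman divergences as the separable discrepancies that admit sample-conditioned training, and they implement the idea by least-squares Koopman path matching, with and without Nesterov momentum. Their proposal raises a basic question. \emph{Can finitely many steps, each trained by a sample-conditioned regression, reproduce every target exactly? If so, how many are needed?}

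The known obstructions concern particular training rules. One-step least squares with independent endpoints returns the data mean \citep{shou}. The flow map of flow matching is not an average of conditional flow maps \citep{li}. Straight flows with independent endpoints exist for Gaussians but not for certain well-separated mixtures \citep{tsimpos}. These results leave open whether another loss, another bridge, or a few more steps would succeed. Indeed, the quantile loss of \citet{koenker} learns the transform of \citet{rosenblatt} one coordinate at a time, and this gives an exact generator with $d$ steps \citep{ostrovski}.

A related line of work fixes the oracle and counts parallel rounds. For exact conditional marginals over a finite alphabet, \citet{agr} prove a lower bound of $\widetilde\Omega(d^{1/3})$ rounds, and \citet{anari} sample exactly in $\widetilde O(\sqrt d)$ expected rounds. For adversarially perturbed Gaussian scores, \citet{kou} prove bounds of $\widetilde\Omega(d^{1/3})$ rounds on near-isotropic mixtures and $\Omega(d)$ rounds on anisotropic boxes. In our question the designer chooses the oracle, by choosing the bridges and the losses, and all its answers are exact.

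We prove three results. (i) A finite scheme trained with Bregman losses has worst-case total variation error one. This needs no regularity assumption. (ii) A locally regular scheme with arbitrary losses and fewer than $d$ steps also has worst-case error one. The optimal error therefore falls from one to zero at step $d$, and autoregression cannot be shortened by a single step. (iii) However many steps an exact regular scheme takes, it must condition on sets of every codimension $0,1,\dots,d-1$ in increasing order.

Section~\ref{sec:prel} defines regression schemes. Section~\ref{sec:main} proves the results and applies them to flow matching and momentum sampling. Section~\ref{sec:ex} gives two examples that delimit the lower bound, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prel}

\subsection{Perron--Frobenius Operators and the Matching Error}

Let $Q=[0,1]^d$. Let $\cQ$ be the set of strictly positive probability densities on $Q$ that extend to $C^\infty$ functions on $\R^d$. A \textbf{generator} is a measurable map $T$ from a probability space $(\Omega,\PP)$ of seeds to $\R^d$. Its Koopman operator composes observables with $T$, and the dual PF operator sends $\PP$ to the law $T_\#\PP$ of the output. A training procedure assigns a generator $T^q$ to each target $q$. Its \textbf{matching error} is
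\[
\Err=\sup_{q\in\cQ}\TV(T^q_\#\PP,q),\qquad \TV(\mu,\mu')=\sup_A|\mu(A)-\mu'(A)|.
\]
The procedure is \textbf{exact} if $\Err=0$. The value $\Err=1$ is the largest possible, and it forces the worst-case Kullback--Leibler divergence to be infinite.

\subsection{Generative Modeling by Regression}

In a sample-conditioned regression, a fixed random mechanism, called the \textbf{bridge}, turns a data point $Z\sim q$ into an input $X$. A network $v$ minimizes $\E\,\ell(X,v(X),Z)$, where any further randomness in the regression target has been averaged into $\ell$. Let $\lambda$ be the law of $X$, and $\kappa_x$ the law of $Z$ given $X=x$, when $Z$ is uniform on $Q$. For a general target the objective equals
\[
\int\Big[\int\ell(x,v(x),z)\,q(z)\,\kappa_x(\dd z)\Big]\lambda(\dd x).
\]
A perfectly trained network minimizes the bracket separately at each $x$. We write $\kappa_x$ as a finite sum of parametrized pieces and absorb their weights into the loss. This leads to the following model.

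\begin{definition}[Regression scheme]\label{def:scheme}
An $N$-step scheme draws a seed $\omega\sim\PP$ and computes, for $k=1,\dots,N$,
\begin{equation}\label{eq:risk}
y_k\in\argmin_{y\in Y_k}R_k^q(s_k,y),\qquad
R_k^q(s,y)=\sum_{c\in C_k}\int\ell_{kc}(s,y,t)\,q\big(\psi_{kc}(s,t)\big)\,\nu_{kc}(\dd t),
\end{equation}
where $s_k=(y_1,\dots,y_{k-1})$ is the history. It returns $T^q(\omega)=G(s_{N+1})$, and $G$ is called the \textbf{decoder}.

Here $Y_k\subset\R^{m_k}$ is closed, $C_k\subset\{0,\dots,d\}$ labels the pieces, $\nu_{kc}$ is a probability measure, and $\psi_{kc}$ takes values in $\R^d$. The loss $\ell_{kc}$ is integrable in $t$ and vanishes when $\psi_{kc}\notin Q$. The maps $\ell_{kc},\psi_{kc},G$ may depend on $\omega$. No ingredient depends on $q$.
\end{definition}

All maps are jointly measurable. Ties are broken by a fixed rule, and $y_k$ is measurable in $(q,\omega)$. The seed accounts for stochastic samplers, and the history accounts for momentum and multistep solvers. The widths $m_k$ are arbitrary. In particular, a finite batch of parallel regressions is one step: concatenate the outputs and add the losses.

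The \textbf{conditioning set} $\Sigma_{kc}(s)$ is the closed support of the law of $\psi_{kc}(s,t)$ under $t\sim\nu_{kc}$. It is all of $Q$ for a bridge with nondegenerate Gaussian noise. It is a slice of codimension $c$ for a bridge that reveals $c$ coordinates of $Z$.

\subsection{Random Refinement of a Density}

Both lower bounds use the following targets. Fix $\eps\in(0,1/2)$. Let $\cF$ be the set of smooth probability densities on $\R^d$ with compact support in $(0,1)^d$. For $f\in\cF$ put
\[
q_f=\eps+(1-\eps)f\in\cQ.
\]
Fix a smooth probability density $\varphi$ supported in the closed unit ball, and let $\varphi_r=r^{-d}\varphi(\cdot/r)$. The \textbf{$(n,r)$-refinement} of $f$ is the random density
\begin{equation}\label{eq:refine}
\tilde f=\frac1n\sum_{m=1}^n\varphi_r(\cdot-b_m),\qquad b_1,\dots,b_n\ \text{i.i.d.\ with density } f.
\end{equation}
For all small $r$ it belongs to $\cF$. We write $b=(b_1,\dots,b_n)$.

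\section{Exact Operator Matching}\label{sec:main}

This section first states the regularity conditions. It then treats Bregman losses, quantile losses, and arbitrary losses in turn.

\subsection{Why Does the Dimension Count the Steps?}

The idea is as follows. Place the data in about $r^{-(j+1-\delta)}$ random balls of radius $r$, with $\delta>0$ small. A conditioning set of codimension greater than $j$ misses all the balls, unless it has been aimed at one. A set of codimension less than $j$ meets so many that no single ball moves the regression by as much as $r$, and so it gives no help in aiming. Only codimension $j$ makes progress. Nesting such clouds for $j=0,\dots,d-1$ forces $d$ steps. The next definition gives the conditions under which we turn this into a proof.

\begin{definition}[Regularity]\label{def:reg}
Let $0<\alpha\le1$. A scheme is \textbf{$\alpha$-regular} if the following holds for every $q\in\cQ$ and almost every $\omega$. Let $y_k^*,s_k^*$ be the resulting trajectory. There are a constant $L$, open balls $U_k$ centered at $s_k^*$, and open balls $V_k\subset Y_k$ centered at $y_k^*$, with the properties below. For each $k$, either $Y_k$ is compact and we put $K_k=Y_k$, or $Y_k$ is convex, the losses of step $k$ are convex in $y$, and we put $K_k=\overline{V_k}$. Conditions (A1) and (A2) apply to each piece $c\in C_k$, whose indices we omit, and $x$ stands for $(s,y)$.
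\begin{itemize}
\item[\textbf{(A1)}] \emph{(Piece $c$ has codimension $c$.)} For $s,s'\in U_k$, all $t$, all $z\in\R^d$ and $0<\rho\le1$,
\begin{gather*}
|\psi(s,t)-\psi(s',t)|\le L|s-s'|,\qquad
\nu\{t:|\psi(s,t)-z|\le\rho\}\le L\rho^{d-c},\\
\vol\{z'\in Q:\dist(z',\Sigma(s))\le\rho\}\le L\rho^{c}.
\end{gather*}
\item[\textbf{(A2)}] \emph{(Losses.)} On $U_k\times V_k$ the loss is $L$-Lipschitz in $y$, and at each $x$ it has a $y$-gradient $g(x,t)$ for $\nu$-almost every $t$. Both $F=\ell$ on $U_k\times K_k$ and $F=g$ on $U_k\times V_k$ satisfy
\[
|F(x,t)|\le L,\qquad \int|F(x,t)-F(x',t)|\,\nu(\dd t)\le L|x-x'|.
\]
\item[\textbf{(A3)}] \emph{(Nondegenerate minimum.)} The point $y_k^*$ is the only minimizer of $R_k^q(s_k^*,\cdot)$, and
\[
|\nabla_yR_k^q(s,y)-\nabla_yR_k^q(s,y')|\ge|y-y'|/L\qquad(s\in U_k,\ y,y'\in V_k).
\]
\item[\textbf{(A4)}] \emph{(Decoder.)} $|G(s)-G(s')|\le L|s-s'|^\alpha$ on $U_{N+1}$.
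\end{itemize}
A $1$-regular scheme is called \textbf{regular}.
\end{definition}

The constant and the balls may depend on $q$ and $\omega$ in any way. Accept/reject decisions that are locally constant for almost every seed are therefore allowed. The two measure bounds in (A1) hold for bounded densities on finite unions of compact $C^1$ submanifolds of codimension $c$. Condition (A2) is of the type used by \citet{huber} for nonsmooth M-estimators, and it permits kinks. The inequality in (A3) holds whenever the risk has a continuous Hessian that is positive definite at the minimizer.

\subsection{Bregman-Divergence Guided Matching}

The minimizer of an expected Bregman loss is the conditional mean of the regression target \citep{banerjee}. In a step with such a loss, each coordinate of $y_k$ is a ratio of two numbers of the form $\langle\mu,q\rangle=\int q\,\dd\mu$. Here $\mu$ is a finite signed measure on $Q$ that depends on $(\omega,s_k)$. Least squares and cross-entropy are examples. The next theorem covers all such schemes.

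\begin{theorem}[Bregman losses are never exact]\label{thm:breg}
Let $d\ge1$ and $M<\infty$. Suppose that $T^q(\omega)$ is a measurable function of $\omega$ and of $M$ measurements $\langle\mu_i,q\rangle$, where each finite signed measure $\mu_i$ depends measurably on $\omega$ and on the preceding measurements. Then $\Err=1$.
\end{theorem}

\begin{proof}
Add a first measurement of the total mass, and divide all later answers by it. Use default values wherever an operation is undefined. The procedure can now be run on any continuous function $u$, and it returns $T^{u/\int_Qu}$ when $u$ is smooth and positive. We still write $M$ for the number of measurements.

\emph{Step 1: a Gaussian mask.} Enumerate the monomials as $e_1,e_2,\dots$, and choose $\sigma_l>0$ with $\sum_l\sigma_l\|e_l\|_{C^l([-l,l]^d)}\le\eps/2$. Let $W=\sum_l\sigma_l\zeta_le_l$, with independent standard Gaussians $\zeta_l$. Then $W$ is almost surely smooth, and $\sup_Q|W|<\eps$ with probability at least $1/2$. By the Weierstrass theorem,
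\[
(\mu,\mu')=\E\big[\langle\mu,W\rangle\langle\mu',W\rangle\big]=\sum_l\sigma_l^2\langle\mu,e_l\rangle\langle\mu',e_l\rangle
\]
is a positive definite inner product on finite signed measures on $Q$.

By the Gram--Schmidt process we may assume that $\mu_1,\dots,\mu_M$ are orthonormal along every run. A measurement in the span of earlier ones has a known answer. We replace it, before orthonormalizing, by the first member outside that span of a fixed sequence of distinct Dirac masses.

Fix $\omega$ and a continuous $u_0$, and run the procedure on $u_0+W$. Given the first $i-1$ answers, the process $\mu\mapsto\langle\mu,W\rangle$ is Gaussian with mean $\sum_{l<i}(\mu,\mu_l)\langle\mu_l,W\rangle$ and covariance $(\mu,\mu')-\sum_{l<i}(\mu,\mu_l)(\mu',\mu_l)$. This follows by induction on $i$, because $\mu_i$ is determined by those answers. Hence $\langle\mu_i,W\rangle$ is conditionally standard Gaussian, and the vector $a\in\R^M$ of answers has density
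\begin{equation}\label{eq:transcript}
\pi_\Lambda(a)=\prod_{i=1}^M\gamma\big(a_i-\Lambda(\mu_i(\omega,a_1,\dots,a_{i-1}))\big).
\end{equation}
Here $\gamma$ is the standard Gaussian density and $\Lambda(\mu)=\langle\mu,u_0\rangle$.

\emph{Step 2: the mask hides a refinement.} Fix $f\in\cF$, let $\tilde f$ be its $(n,r)$-refinement, and put $A=\supp\tilde f$. Let $\pi_b$ be \eqref{eq:transcript} for $\Lambda_b(\mu)=\langle\mu,q_{\tilde f}\rangle$. Let $\pi_0$ be the probability density \eqref{eq:transcript} for
\[
\Lambda_0(\mu)=\eps\mu(Q)+(1-\eps)\int f(z)\,\mu^{\rm ac}(z)\,\dd z,
\]
where $\mu^{\rm ac}$ is the density of the absolutely continuous part of $\mu$.

By Lebesgue's differentiation theorem, $\int\varphi_r(z'-z)\mu(\dd z')\to\mu^{\rm ac}(z)$ for almost every $z$ as $r\to0$. This also shows that $\pi_0$ is measurable. By the law of large numbers, for each fixed $\mu$ we have $\Lambda_b(\mu)\to\Lambda_0(\mu)$ almost surely when first $r\to0$ and then $n\to\infty$. Thus $\pi_b(a)\to\pi_0(a)$ in the same sense, for each fixed $(\omega,a)$. Dominated convergence, with majorant $\pi_0$, gives
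\[
\lim_{n\to\infty}\lim_{r\to0}\E_{\omega,b}\TV(\pi_b,\pi_0)
=\lim_{n\to\infty}\lim_{r\to0}\E_{\omega,b}\int(\pi_0-\pi_b)_+\,\dd a=0.
\]
If the answers are drawn from $\pi_0$, the output is independent of $b$. It then lies in $A$ with probability at most $n\|f\|_\infty(2r)^d$. We can therefore choose $n$ and then $r$ so that the output on $q_{\tilde f}+W$ lies in $A$ with probability at most $\eps$, jointly over $(\omega,b,W)$.

\emph{Step 3: fixing the target.} There are consequently a configuration $b$ and a smooth $W$ with $\sup_Q|W|<\eps$ for which the output lies in $A$ with probability at most $2\eps$ over $\omega$. The function $u=q_{\tilde f}+W$ is positive on $Q$. The target $q=u/\int_Qu$ satisfies $q(A)\ge(1-\eps)/(1+\eps)$. Hence $\Err\ge(1-\eps)/(1+\eps)-2\eps$, and we let $\eps\to0$.
\end{proof}

\begin{remark}
Orthonormalizing adaptive measurements under a Gaussian prior is a standard device of information-based complexity \citep{traub}. Here it hides the fine structure of a density from arbitrary measures, including singular ones.
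\end{remark}

\subsection{Quantile Guided Matching}

Losses outside the Bregman class do permit exactness. The following construction combines known ingredients: autoregressive quantile regression \citep{rosenblatt,ostrovski} and inversion along the Hilbert curve \citep{gerber}. We include it to verify that it belongs to the model.

\begin{theorem}[Exact schemes]\label{thm:upper}
For $1\le N\le d$ there is an exact $N$-step scheme with convex losses that is $\frac1{d+1-N}$-regular. In particular, there is an exact regular scheme with $d$ steps.
\end{theorem}

\begin{proof}
Put $p=d+1-N$. Let $h:[0,1]\to[0,1]^p$ be the Hilbert curve, or the identity if $p=1$. It is $1/p$-H\"older and sends Lebesgue measure to Lebesgue measure \citep{sagan,gerber}. The map $G(w)=(w_1,\dots,w_{N-1},h(w_N))$ from $[0,1]^N$ to $Q$ has the same two properties. Thus $q\circ G$ is a positive continuous probability density on $[0,1]^N$, and $G$ sends it to $q$.

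Let $\omega$ be uniform on $(0,1)^N$. At step $k$ take $Y_k=[0,1]$ and $C_k=\{k-1\}$. Let $t=(t_k,\dots,t_N)$ be uniform on $[0,1]^{N-k+1}$, and set
\[
\psi(s,t)=G(s,t),\qquad \ell(s,y,t)=\omega_k(t_k-y)_++(1-\omega_k)(y-t_k)_+.
\]
Then $g=\mathbf 1\{t_k<y\}-\omega_k$. So $y_k$ is the $\omega_k$-quantile of the $k$th coordinate under $q\circ G$, given that the earlier coordinates equal $s_k$. Hence $s_{N+1}$ has density $q\circ G$, and $G(s_{N+1})$ has density $q$.

The point $\psi(s,t)$ is uniform on $\{s\}\times[0,1]^{d-k+1}$ and is $1$-Lipschitz in $s$, which gives (A1). The formulas for $\ell$ and $g$ give (A2). The quantiles lie in $(0,1)$ and $\partial_y^2R_k^q\ge\min_Qq>0$, which gives (A3). Finally, (A4) holds with $\alpha=1/p$.
\end{proof}

\subsection{Optimality of Autoregression}

For an $\alpha$-regular scheme define
\[
j_1=0,\qquad j_{k+1}=j_k+\mathbf 1\{j_k\in C_k\}\quad(1\le k\le N).
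\]
We call $J=j_{N+1}$ the \textbf{rank} of the scheme. It is the largest integer for which there are steps $k_0<k_1<\dots<k_{J-1}$ with $c\in C_{k_c}$ for every $c<J$. In particular $J\le N$.

\begin{theorem}[Lower bound for arbitrary losses]\label{thm:main}
An $\alpha$-regular scheme of rank $J$ has $\Err=1$ whenever $\alpha(d+1-J)>1$. In particular, every regular scheme of rank less than $d$, and so every regular scheme with fewer than $d$ steps, has $\Err=1$.
\end{theorem}

The proof uses two lemmas. In both, $f\in\cF$ is fixed, and $\omega$ is a fixed seed at which Definition~\ref{def:reg} holds for $q_f$. The letter $C$ denotes constants that may depend on everything except $r$, $b$ and the points $x,x'$. Statements about $r$ are meant for all sufficiently small $r$.

By (A2) and dominated convergence, $\nabla_yR_k^q$ is obtained from \eqref{eq:risk} by replacing $\ell$ with $g$. Also, by (A1) and (A2), for $F\in\{\ell,g\}$ and $w\in C^1(\R^d)$,
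\begin{equation}\label{eq:lip}
x\mapsto\int F(x,t)\,w(\psi(s,t))\,\nu(\dd t)\quad\text{has supremum and Lipschitz constant at most }C\|w\|_{C^1}.
\end{equation}

The first lemma shows that a piece of low codimension barely notices a refinement.

\begin{lemma}\label{lem:conc}
Let $0\le c<j<e\le d$ be integers, let $p=e-j+1\ge2$, and let $0<\delta<1$. Let $\tilde f$ be the $(n,r)$-refinement of $f$ with $n=\lceil r^{-(e-\delta)}\rceil$. For a piece of codimension $c$ and $F\in\{\ell,g\}$, put
\[
\Delta(x)=\int F(x,t)\,(\tilde f-f)(\psi(s,t))\,\nu(\dd t).
\]
With probability at least $1-r^d$, for all $x=(s,y)$ and $x'=(s',y')$ in the domain given in (A2),
\begin{align}
|\Delta(x)|&\le Cr^{1-\delta},\label{eq:sup}\\
|\Delta(x)-\Delta(x')|&\le C\big(r^{-\delta}|s-s'|+r^{\delta/2}|y-y'|+r^{p-2\delta}\big).\label{eq:mod}
\end{align}
\end{lemma}

\begin{proof}
We may treat each coordinate of $F$ separately. Since $\E\tilde f=f*\varphi_r$ and $\|f*\varphi_r-f\|_{C^1}\le Cr$, the function $\E\Delta$ satisfies both bounds by \eqref{eq:lip}. The remainder $\Delta-\E\Delta$ is the centered average of the independent variables $\xi(x,b_m)$, where
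\[
\xi(x,z)=\int F(x,t)\,\varphi_r(\psi(s,t)-z)\,\nu(\dd t).
\]
By (A1) and the choice of $n$,
\begin{equation}\label{eq:one}
|\xi(x,z)|\le Cr^{-c},\qquad r^{-c}/n\le r^{p-\delta}.
\end{equation}
Since $\E\varphi_r(z-b_1)\le\|f\|_\infty$ for every $z$, we have $\E|\xi(x,b_1)|\le C$. Hence $\E\,\xi(x,b_1)^2\le Cr^{-c}$.

Write $\xi(x,b_1)-\xi(x',b_1)=D_1+D_2$, where
\begin{align*}
D_1&=\int\big[F(x,t)-F(x',t)\big]\varphi_r(\psi(s,t)-b_1)\,\nu(\dd t),\\
D_2&=\int F(x',t)\big[\varphi_r(\psi(s,t)-b_1)-\varphi_r(\psi(s',t)-b_1)\big]\nu(\dd t).
\end{align*}
By (A1) and (A2), $|D_1|\le Cr^{-c}$ and $\E|D_1|\le C|x-x'|$. The bracket in $D_2$ has absolute value at most $Cr^{-d-1}|s-s'|$. It vanishes unless $\psi(s,t)$ or $\psi(s',t)$ is within $r$ of $b_1$. Thus $|D_2|\le Cr^{-c-1}|s-s'|$ and $\E|D_2|\le Cr^{-1}|s-s'|$. It follows that
\[
\E(D_1+D_2)^2\le Cr^{-c}\big(|x-x'|+r^{-2}|s-s'|^2\big),
\]
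while $|D_1+D_2|\le Cr^{-c}$ by \eqref{eq:one}.

We use Bernstein's inequality in the following form. An average of $n$ i.i.d.\ variables, bounded by $B$ and with second moment at most $v$, lies within $C(\sqrt{vu/n}+Bu/n)$ of its mean with probability at least $1-2\exp(-u)$. Take $u=r^{-\delta/2}$, so that $ur^{-c}/n\le\theta:=r^{p-3\delta/2}$. At a fixed $x$ the deviation is at most $C(\sqrt\theta+\theta)\le Cr^{1-\delta}$. At a fixed pair $x,x'$ the deviation of the increment is at most
\[
C\big(\sqrt{\theta|x-x'|}+\sqrt\theta\,r^{-1}|s-s'|+\theta\big).
\]
Here $\sqrt{\theta|x-x'|}\le r^{\delta/2}|x-x'|+r^{p-2\delta}$, and $\sqrt\theta\,r^{-1}\le r^{-\delta}$ because $p\ge2$. This gives \eqref{eq:mod} for that pair.

Finally, take a net of mesh $r^{d+1+p}$ in the bounded domain. It has at most $r^{-C}$ points. The bounds therefore hold at all its points and pairs outside an event of probability $r^{-C}\exp(-r^{-\delta/2})\le r^d$. By \eqref{eq:lip}, $\Delta$ is always $Cr^{-d-1}$-Lipschitz. Passing from the net to the whole domain costs only $Cr^p$.
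\end{proof}

We now regard the output as a last conditioning set, by putting $C_{N+1}=\{d\}$ and $\Sigma_{N+1,d}(s)=\{G(s)\}$. For $0\le k\le N+1$, call a seed \textbf{$k$-blind for $f$} if its trajectory for the target $q_f$ satisfies
\[
\Sigma_{ic}(s_i)\cap\supp f=\emptyset\qquad\text{for all }i\le k\text{ and all }c\in C_i\text{ with }c>j_i.
\]
Every seed is $0$-blind. Blindness is a measurable condition, since the support of a measure misses a compact set exactly when some $1/l$-neighborhood of that set has measure zero.

The second lemma extends blindness by one step. Assume $\alpha(d+1-J)>1$, so that $j_k\le J\le d-1$ for all $k$. Given $k$, put $j=j_k$ and
\[
(e,\beta)=\begin{cases}(j+1,\,1),&k\le N,\\ (d,\,\alpha),&k=N+1,\end{cases}
\qquad p=e-j+1.
\]
In both cases $p\ge2$ and $\beta p>1$. Fix $\delta\in(0,1)$ such that
\begin{equation}\label{eq:delta}
\beta\big(p-(N+1)\delta\big)>1.
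\end{equation}
These parameters do not depend on the seed.

\begin{lemma}\label{lem:blind}
Let $1\le k\le N+1$, and let $\omega$ be $(k-1)$-blind for $f$. Let $\tilde f$ be the $(n,r)$-refinement of $f$ with $n=\lceil r^{-(e-\delta)}\rceil$. Then $\omega$ is $k$-blind for $\tilde f$ with probability at least $1-Cr^\delta$ over $b$.
\end{lemma}

\begin{proof}
Write $R_i,s_i^*,y_i^*$ for the risks and the trajectory under $q_f$, and $\tilde R_i,\tilde s_i,\tilde y_i$ for those under $q_{\tilde f}$. All gradients are taken in $y$.

\emph{Step 1: the earlier risks change little.} Let $i<k$. Call a piece $c\in C_i$ \emph{thin} if $c>j_i$, and \emph{thick} otherwise. For a thin piece, the closed set $\Sigma_{ic}(s_i^*)$ has positive distance from the compact set $\supp f$. By (A1) we may shrink $U_i$ so that, for small $r$, the set $\Sigma_{ic}(s)$ misses the closed $r$-neighborhood of $\supp f$ for all $s\in U_i$. This neighborhood contains $\supp\tilde f$. For $s\in U_i$, a thin piece therefore contributes the same amount to $R_i$ and to $\tilde R_i$.

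A thick piece has $c<j_{i+1}\le j$, since $c=j_i$ implies $j_{i+1}=j_i+1$. So Lemma~\ref{lem:conc} applies to it. There is thus a set $\cE$ of configurations $b$, of probability at least $1-Cr^d$, on which the following holds for all $i<k$. The difference $\tilde R_i-R_i$ satisfies \eqref{eq:sup} on $U_i\times K_i$, and $H_i=\nabla\tilde R_i-\nabla R_i$ satisfies \eqref{eq:mod} on $U_i\times V_i$.

\emph{Step 2: the earlier answers change little.} We show by induction on $i<k$ that $\tilde y_i\to y_i^*$ as $r\to0$, uniformly over $b\in\cE$. The induction hypothesis gives $\tilde s_i\to s_i^*$. By \eqref{eq:lip} and Step 1, the continuous functions $\tilde R_i(\tilde s_i,\cdot)$ converge to $R_i(s_i^*,\cdot)$ uniformly on the compact set $K_i$. The limit has the unique minimizer $y_i^*$, so all their minimizers over $K_i$ converge to $y_i^*$. If $K_i=Y_i$, this is the claim. In the convex case these minimizers eventually all lie in the interior of $K_i$, and by convexity they are then exactly the minimizers over $Y_i$.

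Hence, for $b\in\cE$, we have $\tilde s_i\in U_i$ for $i\le k$. For $i<k$ we also have $\tilde y_i\in V_i$ and $\nabla\tilde R_i(\tilde s_i,\tilde y_i)=0$. By Step 1, the seed is $(k-1)$-blind for $\tilde f$.

\emph{Step 3: a single ball has little influence.} Form $b'$ from $b$ by replacing $b_1$ with an independent copy, and mark the corresponding quantities with a prime. Suppose that $b,b'\in\cE$. Fix $i<k$, and put $x=(\tilde s_i,\tilde y_i)$ and $x'=(\tilde s_i',\tilde y_i')$. Only thick pieces notice the replacement. By \eqref{eq:one},
\[
|\nabla\tilde R_i(x')|=|\nabla\tilde R_i(x')-\nabla\tilde R_i'(x')|\le Cr^{p-\delta}.
\]
Since $\nabla\tilde R_i(x)=0$, we get
\[
|\nabla R_i(x)-\nabla R_i(x')|\le|H_i(x)-H_i(x')|+Cr^{p-\delta}.
\]
By (A3) and \eqref{eq:lip}, the left side is at least $|\tilde y_i-\tilde y_i'|/L-C|\tilde s_i-\tilde s_i'|$. Apply \eqref{eq:mod} to the right side, and absorb the term $Cr^{\delta/2}|\tilde y_i-\tilde y_i'|$. This yields
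\[
|\tilde y_i-\tilde y_i'|\le C\big(r^{-\delta}|\tilde s_i-\tilde s_i'|+r^{p-2\delta}\big).
\]
Both histories are empty at $i=1$. Induction therefore gives $|\tilde s_k-\tilde s_k'|\le Cr^{p-(N+1)\delta}$. By \eqref{eq:delta},
\begin{equation}\label{eq:stable}
L\,|\tilde s_k-\tilde s_k'|^\beta\le r\qquad\text{whenever }b,b'\in\cE.
\end{equation}

\emph{Step 4: step $k$ cannot aim at a ball.} Let $c\in C_k$ with $c>j$, so that $c\ge e$, and write $\Sigma=\Sigma_{kc}$. Suppose that $b,b'\in\cE$. Every point of $\Sigma(\tilde s_k)$ is then within $r$ of $\Sigma(\tilde s_k')$. This follows from \eqref{eq:stable}, together with (A1) if $k\le N$ and (A4) if $k=N+1$. So if $\Sigma(\tilde s_k)$ meets the closed ball $B(b_1,r)$, then
\[
\dist\big(b_1,\Sigma(\tilde s_k')\big)\le2r.
\]
The point $b_1$ is independent of $b'$ and has a bounded density supported in $Q$. Given any $b'\in\cE$, the displayed event has probability at most $Cr^c\le Cr^e$. For $k\le N$ this is the volume bound in (A1), and for $k=N+1$ it holds because $\Sigma$ is a point. Adding the probability that $b$ or $b'$ lies outside $\cE$, we obtain
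\[
\Pr\big\{\Sigma(\tilde s_k)\cap B(b_1,r)\ne\emptyset\big\}\le Cr^e+Cr^d\le Cr^e.
\]
The density $\tilde f$ is symmetric in $b_1,\dots,b_n$, so the same bound holds for every ball. Thus $\Sigma(\tilde s_k)$ meets $\supp\tilde f$ with probability at most $Cnr^e\le Cr^\delta$. Summing over $c$ and using Step 2 proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose any $f_0\in\cF$. We construct $f_1,\dots,f_{N+1}\in\cF$ such that
\begin{equation}\label{eq:ind}
\PP\{\omega\text{ is $k$-blind for }f_k\}\ge1-\frac{k\eps}{N+1}.
\end{equation}
This holds for $k=0$. Given $f_{k-1}$, let $\tilde f$ be its refinement from Lemma~\ref{lem:blind}. For almost every seed that is $(k-1)$-blind for $f_{k-1}$, the probability over $b$ of being $k$-blind for $\tilde f$ tends to one as $r\to0$. By Fubini's theorem and Fatou's lemma,
\[
\liminf_{r\to0}\E_b\,\PP\{\omega\text{ is $k$-blind for }\tilde f\}\ge1-\frac{(k-1)\eps}{N+1}.
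\]
Some choice of $r$ and $b$ therefore gives a density $f_k=\tilde f$ that satisfies \eqref{eq:ind}.

Put $q=q_{f_{N+1}}$ and $A=\supp f_{N+1}$. Since $d>j_{N+1}$, an $(N+1)$-blind seed has $T^q(\omega)\notin A$. Thus $\PP\{T^q\in A\}\le\eps$, whereas $q(A)\ge1-\eps$. Hence $\Err\ge1-2\eps$, and we let $\eps\to0$.
\end{proof}

\begin{corollary}[The exact number of steps]\label{cor:steps}
Let $N_*=\max\{1,\,d+1-\lfloor1/\alpha\rfloor\}$. There is an exact $\alpha$-regular scheme with $N_*$ steps, and every $\alpha$-regular scheme with $1\le N<N_*$ steps has $\Err=1$. For every $\alpha>1/2$ we have $N_*=d$.
\end{corollary}

\begin{proof}
Since $1/(d+1-N_*)\ge\alpha$, Theorem~\ref{thm:upper} gives the exact scheme. If $1\le N<N_*$, then $d+1-J\ge d+1-N\ge\lfloor1/\alpha\rfloor+1>1/\alpha$, and Theorem~\ref{thm:main} applies.
\end{proof}

\begin{remark}[Relation to earlier lower bounds]
Hard instances that yield one level per round go back to \citet{kuw}, and are used for sampling by \citet{agr} and \citet{kou}. The last paper also uses random point sets that are either too sparse to find or too dense to notice. Its levels are blocks of coordinates, linked through errors in the oracle. Our levels are nested spatial scales, and the stability estimate \eqref{eq:stable} replaces the oracle errors. This is what permits exact answers, general losses, curved conditioning sets, and the sharp count $d$. In return, the bounds of those papers allow unrestricted computation between rounds, while Theorem~\ref{thm:main} requires local regularity.
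\end{remark}

\subsection{Connections with Flow Matching and Momentum Sampling}

Koopman path matching and its Nesterov variant \citep{zhang} regress the next state on the current or the extrapolated state by least squares. Theorem~\ref{thm:breg} applies to both, for every bridge, step size and momentum schedule. It also applies to every solver that makes a fixed number of calls to an exact velocity or denoiser. For $d\ge2$, changing the loss does not help either.

\begin{corollary}\label{cor:apps}
Let $d\ge2$.
\begin{itemize}
\item[(i)] A regular scheme with no piece of codimension one has $\Err=1$, whatever its losses and its number of steps. This covers regular schemes whose bridges all have nondegenerate Gaussian noise. It also covers those that reveal coordinates in blocks of size at least two and use such bridges within each block.
\item[(ii)] No family of maps $T^q(\omega)=\argmin_y\E_{Z\sim q}\,\ell(\omega,y,Z)$, regular as a one-step scheme, sends a fixed law of $\omega$ to $q$ for every $q\in\cQ$.
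\item[(iii)] Suppose that an exact sampler halts after a random number $\tau$ of regression steps. Truncate it after $d-1$ steps, returning a fixed point if it has not halted. If the truncation is regular, then $\sup_{q\in\cQ}\PP\{\tau\ge d\}=1$.
\end{itemize}
\end{corollary}

\begin{proof}
In (i) and (ii) the rank is at most one. In (iii) the law of the truncated output is within $\PP\{\tau\ge d\}$ of $q$ in total variation. Apply Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}[Significance]
A univariate quantile both minimizes an expected loss pointwise and transports a fixed law to the target. Geometric quantiles extend the first property to $\R^d$, and transport quantiles extend the second \citep{hallin}. By (ii), no regular notion of multivariate quantile has both. By (iii), the sublinear round complexity of exact sampling over finite alphabets \citep{agr,anari} has no regular counterpart for continuous coordinates.
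\end{remark}

\section{Worked Examples}\label{sec:ex}

\textbf{Nearly flat targets need one step.} Draw a label $I$ uniformly from $\{0,1,2\}$ and two independent uniform points $X_1,X_2$ of $Q$. If $I\ne0$, replace $X_I$ with the data point. A classifier of $I$ given $(X_1,X_2)$ learns probabilities proportional to $(1,q(X_1),q(X_2))$. To generate, draw $X_1,X_2$ uniformly. Return $X_1$ with probability $(1+q(X_1)-q(X_2))/2$, and $X_2$ otherwise. If $\max q-\min q\le1$, this is a valid rule, and the output has density
\[
2\int_Q\frac{1+q(z)-q(z')}2\,\dd z'=q(z).
\]
So one Bregman step is exact on a supremum-norm neighborhood of the uniform density. The lower bounds could not have been proved by small perturbations of that density.

\medskip
\noindent\textbf{Degenerate minima allow two steps.} The one-step scheme of Theorem~\ref{thm:upper} produces $s\in(0,1)$ such that $h(s)$ has density $q$, where $h:[0,1]\to Q$ is the Hilbert curve. Let $h_l$ be piecewise linear interpolants of $h$ with $\|h_l-h\|_\infty\le2^{-l}$ and Lipschitz constants $O(2^{l(d-1)})$. Add a second step with $Y_2=\R^d$ and the loss
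\[
\ell(s,y)=\sum_{l\ge1}2^{-ld}\big(|y-h_l(s)|-2^{-l}\big)_+^2.
\]
This loss is convex in $y$, its $y$-gradient is Lipschitz in $(s,y)$, and it vanishes only at $y=h(s)$. Returning $y_2$ gives an exact two-step scheme in every dimension. It meets every requirement of regularity except the inequality in (A3), which therefore cannot be dropped from Theorem~\ref{thm:main}. The role of (A4) is described exactly by Corollary~\ref{cor:steps}.

\section{Conclusions}\label{sec:concl}

Finite-step PF operator matching by regression can be exact, but never with Bregman losses alone. Among regular schemes it takes exactly $d$ steps, and it must pass through conditioning sets of every codimension from $0$ to $d-1$. A regular method that is exact in fewer steps must therefore leave the regression format. Normalizing flows, self-consistency objectives and multi-sample scores do leave it, since they differentiate the network or couple several of its evaluations. These methods, and minibatch couplings, are not covered by our theorems.

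The results are worst-case statements in total variation, and the hard target depends on the scheme. They do not exclude small Wasserstein error, or good accuracy on a class with fixed smoothness bounds. On such a class, the trade-off between accuracy, width and conditioning for schemes with fewer than $d$ steps remains open.

\end{document}
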